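\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mA}{\mathbf{A}}\newcommand{\mB}{\mathbf{B}}\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}\newcommand{\mI}{\mathbf{I}}\newcommand{\mL}{\mathbf{L}}
\newcommand{\mM}{\mathbf{M}}\newcommand{\mO}{\mathbf{O}}\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}\newcommand{\mS}{\mathbf{S}}\newcommand{\mU}{\mathbf{U}}
\newcommand{\mV}{\mathbf{V}}\newcommand{\mW}{\mathbf{W}}
\newcommand{\vb}{\mathbf{b}}\newcommand{\vc}{\mathbf{c}}\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}\newcommand{\vu}{\mathbf{u}}\newcommand{\vv}{\mathbf{v}}
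\newcommand{\vx}{\mathbf{x}}\newcommand{\vy}{\mathbf{y}}\newcommand{\vz}{\mathbf{z}}
\newcommand{\E}{\mathbb{E}}\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\col}{col}\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\diag}{diag}

\title{Randomized Extended Kaczmarz is Optimal among\\ Limit Points of Sketch-and-Project}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized extended Kaczmarz (REK) is known to be a limit of sketch-and-project (SAP) methods applied to an enlarged linear system. We determine all such limits and how fast they can be. A randomized linear iteration is a limit point of SAP exactly when its steps are block triangular projections with orthogonal projections on the diagonal. This class is strictly larger than SAP, and it can reproduce $d$ steps of any stationary linear method in $O(d^2)$ steps. Our main theorem shows that the quadratic loss is unavoidable. Consider a limit point that uses a bounded number of rows and columns per iteration, with any number of auxiliary vectors and any geometry. If its error never grows by more than a factor $K$, it needs $\Omega(\kappa^2\log^2(1/\delta)/\log(K/\delta))$ vector updates to reach relative error $\delta$ on systems with scaled condition number $\kappa$. REK attains this bound with $K=1$. The dependence on $K$ is sharp over a range in which the cost falls from $\kappa^2$ to $\kappa^{4/3}$, so the bound cannot be read off from a spectral radius.
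\end{abstract}

\section{Introduction}

Projection methods solve a linear system $\mA\vx=\vb$ while looking at only a small part of $\mA$ at a time. The basic example is the method of Kaczmarz \cite{kaczmarz}, which projects the current iterate onto the solution set of one equation. In randomized Kaczmarz (RK), the equation is drawn with probability proportional to its squared row norm. The speed of RK is governed by the scaled condition number $\kappa_F(\mA)=\norm{\mA}_F/\sigma_{\min}(\mA)$.

\begin{theorem}[Strohmer and Vershynin \cite{sv}]
If $\mA$ has full column rank and $\mA\vx^\star=\vb$, the iterates of RK satisfy
\[
\E\norm{\vx^k-\vx^\star}^2\le\left(1-\kappa_F(\mA)^{-2}\right)^k\norm{\vx^0-\vx^\star}^2 .
\]
\end{theorem}

Gower and Richt\'arik \cite{gr} placed RK and many related solvers in one framework, sketch-and-project (SAP). Two important families were left outside it. The first consists of extended methods, beginning with randomized extended Kaczmarz (REK) \cite{zf}. These use an auxiliary vector to solve inconsistent systems, and REK does so in a number of iterations that again scales as $\kappa_F^2$ \cite{zf,du}. The second consists of accelerated methods \cite{lw,ghrs}, which also use an auxiliary vector. For a matrix with $m$ rows of equal norm, the method of Liu and Wright \cite{lw} needs only $O(\sqrt m\,\kappa_F\log(1/\delta))$ iterations to reach relative error $\delta$.

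Jarman, Mankovich and Moorman \cite{jmm} found a way to bring the first family closer to SAP. They enlarged the system, let the geometry of the projections degenerate, and obtained REK in the limit. They conjectured that REK is not itself a SAP method and that other extended methods are also limit points. They also asked for a general theory, noting that the SAP convergence bound loses the variable $\vx$ in their limit.

Their construction raises a broader question. Enlarging the system and passing to a limit produces new algorithms. Which algorithms does it produce, and can any of them beat the $\kappa_F^2$ scaling, as the accelerated methods do? We answer both parts.

\subsection{Organization}

Notation and contributions are given in Sections \ref{notation} and \ref{contributions}. Section \ref{background} recalls REK and SAP and defines limit points. Section \ref{closure} characterizes them. Section \ref{analysis} proves the lower bound, and Section \ref{examples} gives methods that attain it. Section \ref{conclusion} lists what remains open.

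\subsection{Notation}\label{notation}

Matrices and vectors are bold. For $\mA\in\R^{m\times n}$ we write $\mA_{i:}$ and $\mA_{:j}$ for its rows and columns, $\row(\mA)$ and $\col(\mA)$ for their spans, and $\sigma_{\min}(\mA)$ for its smallest nonzero singular value. We put $\vx^\star=\mA^\dagger\vb$. Vector norms are Euclidean and logarithms are natural. For positive definite $\mB$, a $\mB$-orthogonal projection is a matrix $\mG$ with $\mG^2=\mG$ and $\mB\mG=\mG^\top\mB$. Eigenvalues and zeros are counted with multiplicity.

\subsection{Contributions}\label{contributions}

First, we describe the closure of SAP. We prove that no embedding turns REK into a SAP method (Proposition \ref{notsap}). We then show that the limit points of SAP are exactly the \emph{cascades}, in which each block of variables is projected orthogonally while being driven by the earlier blocks (Theorem \ref{cascade}). This gives one convergence theorem for all of them. The class is large: it reproduces any stationary linear method with a quadratic slowdown (Proposition \ref{unroll}).

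Second, and this is the main result, we show that the slowdown cannot be removed (Theorem \ref{main}). Suppose a limit point uses $r$ rows or columns and writes to $\tau$ vectors per iteration. Suppose its relative error never exceeds $K$, and is at most $\delta$ from iteration $T$ on, for all systems with $\kappa_F\le\kappa$. Then
\[
r^2\,\tau\,T\ \ge\ c\,\kappa^2\,\frac{\log^2(1/\delta)}{\log(K/\delta)}
\]
with an absolute constant $c>0$. Neither the number of auxiliary vectors nor the geometry appears in this bound.

Third, we show that the bound is attained: by REK when $K=1$, by an extrapolating cascade over a wide range of $K$, and, up to logarithms, for every $\tau$ up to order $\kappa$.

The closest earlier lower bounds concern stationary and oblivious first-order methods. Those of Arjevani, Shalev-Shwartz and Shamir \cite{ass} use the spectral radius, with constants that depend on the method and the instance. Those of Arjevani and Shamir \cite{as} use the degree of the error polynomial. Both cover momentum methods, so neither can separate projections from momentum. Yarotsky \cite{yarotsky} relates the asymptotic acceleration of methods with memory to the shape of a contour in the complex plane. Our bound holds at a finite time, where the spectrum of a non-normal iteration does not determine the error. It is analogous to the Carne--Varopoulos bound \cite{carne,varopoulos}, by which a reversible chain travels a distance of about $\sqrt k$ in $k$ steps. That argument needs a well-conditioned inner product, and here the inner product degenerates. We use the trace of the iteration instead. The idea of controlling an exponential sum by the sum of its exponents, through a Blaschke product, comes from Newman's inequality \cite{newman}.

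\section{Background}\label{background}

\subsection{Randomized Extended Kaczmarz}

REK starts from $\vz^0=\vb$ and $\vx^0=\mathbf 0$. Each iteration draws a column $j$ and a row $i$ independently, with probabilities proportional to their squared norms, and sets
\begin{equation}\label{rek}
\vz^{k+1}=\vz^k-\frac{\mA_{:j}^\top\vz^k}{\norm{\mA_{:j}}^2}\mA_{:j},
\qquad
\vx^{k+1}=\vx^k-\frac{\mA_{i:}\vx^k-b_i+z_i^{k+1}}{\norm{\mA_{i:}}^2}\mA_{i:}^\top .
\end{equation}
Let $\vz^\star=\vb-\mA\vx^\star$ and $\mH=\mA^\top\mA/\norm{\mA}_F^2$. Taking expectations gives $\E\vz^k-\vz^\star=\mA(\mI-\mH)^k\vx^\star$, and hence
\[
\E\vx^{k+1}-\vx^\star=(\mI-\mH)(\E\vx^k-\vx^\star)-\mH(\mI-\mH)^{k+1}\vx^\star .
\]
By induction,
\begin{equation}\label{rekmean}
\E\vx^k-\vx^\star=-(\mI+k\mH)(\mI-\mH)^k\vx^\star .
\end{equation}

\subsection{Sketch-and-Project}

A SAP method for a consistent system $\mM\vy=\vc$ is specified by a positive definite matrix $\mB$, its geometry, and a distribution of sketches $\mS$. Its update is
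\[
\vy^{k+1}=\vy^k-\mB^{-1}\mM^\top\mS\left(\mS^\top\mM\mB^{-1}\mM^\top\mS\right)^\dagger\mS^\top(\mM\vy^k-\vc).
\]
The linear part of this map is the $\mB$-orthogonal projection onto $\ker(\mS^\top\mM)$. Conversely, every family of $\mB$-orthogonal projections arises from some system and some sketches.

By a \emph{random linear iteration} we mean a recursion $\vy^{k+1}=\mG_\omega\vy^k+\vg_\omega$, where $\omega$ is drawn independently at each step from a fixed distribution on a finite set.

\begin{definition}\label{limitdef}
A random linear iteration is a \emph{limit point of SAP} if there are positive definite matrices $\mB_\epsilon$ and $\mB_\epsilon$-orthogonal projections $\mG_\omega^\epsilon$ such that $\mG^\epsilon_\omega\to\mG_\omega$ for every $\omega$, as $\epsilon\to0$ along a sequence.
\end{definition}

It is shown in \cite{jmm} that \eqref{rek} is such a limit, with $\mB_\epsilon=\diag(\mI,\epsilon\mI)$ and a fixed system and sketches. Definition \ref{limitdef} also lets the system and the sketches vary with $\epsilon$. A lower bound for this class therefore covers the narrower one.

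\section{The closure of SAP}\label{closure}

\subsection{No embedding makes REK a SAP method}

The conjecture of \cite{jmm} concerns one particular enlarged system, and is proved there for block diagonal $\mB$. It holds for every system and every geometry.

\begin{prop}\label{notsap}
Suppose $\mA$ has rank at least two and $\mA^\top\vb\ne\mathbf 0$. There is no SAP method, on a consistent system of any size, whose iterates $\vy^k$ satisfy $\E\Phi(\vy^k)=\E\vx^k$ for all $k$, where $\Phi$ is a fixed affine map and $\vx^k$ are the REK iterates.
\end{prop}

\begin{proof}
The expected iteration matrix of a SAP method is $\mB$-self-adjoint, hence diagonalizable. So $\E\Phi(\vy^k)$ is a linear combination of sequences $\rho^k$ with constant vector coefficients. Since $\tr\mH=1$ and the rank is at least two, the nonzero eigenvalues of $\mH$ lie in $(0,1)$. Also $\mathbf 0\neq\vx^\star\in\row(\mA)$. Thus \eqref{rekmean} contains a term $k\rho^k$ with $0<\rho<1$ and a nonzero coefficient. The sequences $\rho^k$ and $k\rho^k$, for distinct $\rho\ne0$, are linearly independent on $k\ge1$, which is a contradiction.
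\end{proof}

\subsection{Limit points are cascades}

We call a random linear iteration a \emph{cascade with $d$ levels} if $\mG_\omega^2=\mG_\omega$ for all $\omega$ and, in some basis that does not depend on $\omega$,
\[
\mG_\omega=\begin{bmatrix}\mP_{\omega,1}&&\\ \vdots&\ddots&\\ *&\cdots&\mP_{\omega,d}\end{bmatrix}
\]
is block lower triangular with symmetric diagonal blocks. The diagonal blocks are then orthogonal projections.

\begin{theorem}\label{cascade}
A random linear iteration is a limit point of SAP if and only if it is a cascade. For a cascade with $d$ levels one may take $\mB_\epsilon=\diag(\mI,\epsilon\mI,\dots,\epsilon^{d-1}\mI)$ in the basis above.
\end{theorem}

\begin{proof}
Suppose $\mG^\epsilon_\omega\to\mG_\omega$. Then $\mG_\omega^2=\mG_\omega$. The matrices $\mB_\epsilon^{1/2}\mG_\omega^\epsilon\mB_\epsilon^{-1/2}$ are orthogonal projections, so along a subsequence they converge to orthogonal projections $\mO_\omega$. Traces are continuous and invariant under similarity, so
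\[
\tr(\mG_{\omega_1}\cdots\mG_{\omega_k})=\tr(\mO_{\omega_1}\cdots\mO_{\omega_k})
\qquad\text{for all }\omega_1,\dots,\omega_k .
\]
We now use a standard fact: in characteristic zero, two finite-dimensional representations of an algebra with the same traces have the same composition factors \cite[\S7]{lam}. The orthogonal complement of a subspace invariant under all $\mO_\omega$ is also invariant. Hence $(\mO_\omega)$ is an orthogonal sum of irreducible families, each symmetric in an orthonormal basis. Every composition factor of $(\mG_\omega)$ is isomorphic to one of these. A basis adapted to a composition series therefore exhibits a cascade.

Conversely, take a cascade and drop the index $\omega$. Let $\mO$ be the block diagonal part of $\mG$, and put
\[
\mU=\mG\mO+(\mI-\mG)(\mI-\mO).
\]
Then $\mG\mU=\mG\mO=\mU\mO$, and $\mU$ is block lower triangular with identity diagonal blocks. So $\mG=e^{\mL}\mO e^{-\mL}$ with $\mL=\log\mU$ strictly block lower triangular. Define
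\[
\mL_\epsilon=\mL-\mB_\epsilon^{-1}\mL^\top\mB_\epsilon,\qquad \mG^\epsilon=e^{\mL_\epsilon}\mO e^{-\mL_\epsilon}.
\]
The matrix $\mB_\epsilon\mL_\epsilon$ is skew-symmetric, so $e^{\mL_\epsilon}$ is an isometry of the $\mB_\epsilon$ inner product. The matrix $\mO$ is a $\mB_\epsilon$-orthogonal projection, and hence so is $\mG^\epsilon$. Finally, the $(i,j)$ block of $\mB_\epsilon^{-1}\mL^\top\mB_\epsilon$ vanishes for $i\ge j$ and is $O(\epsilon^{j-i})$ for $i<j$. Thus $\mG^\epsilon\to\mG$.
\end{proof}

For example, extended block Kaczmarz \cite{nzz}, with the updated $\vz$ used as in \eqref{rek}, and extended Gauss--Seidel \cite{mnr}, with the residual stored as a variable, are cascades by inspection. They are therefore limit points in the sense of Definition \ref{limitdef}.

\begin{corollary}\label{convergence}
For a cascade with $d$ levels, every convex combination of the $\mG_\omega$ has its eigenvalues in $[0,1]$. Let $\rho=\max_\ell\lambda_{\max}(\E\mP_{\omega,\ell})$. If $\rho>0$ and $\vy^\star$ is fixed by every step, then there is a constant $C$ such that
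\[
\E\norm{\vy^k-\vy^\star}^2\le C\,k^{2(d-1)}\rho^k\norm{\vy^0-\vy^\star}^2\qquad(k\ge1).
\]
\end{corollary}

\begin{proof}
A convex combination is block triangular, with diagonal blocks that are averages of orthogonal projections. This gives the first claim. Let $e_\ell(k)$ be the root mean square error in level $\ell$, and let $\gamma$ bound the norms of the off-diagonal blocks. Since $\E\norm{\mP_{\omega,\ell}\vv}^2\le\rho\norm{\vv}^2$ for fixed $\vv$, Minkowski's inequality gives
\[
e_\ell(k+1)\le\sqrt\rho\,e_\ell(k)+\gamma\sum_{j<\ell}e_j(k).
\]
Induction on $\ell$ gives $e_\ell(k)\le C'k^{\ell-1}\rho^{k/2}\norm{\vy^0-\vy^\star}$.
\end{proof}

\begin{remark}
The error of REK stays in $\col(\mA)\times\row(\mA)$. On this subspace REK is a cascade with two levels and $\rho=1-\kappa_F^{-2}$. So Corollary \ref{convergence} restores the linear rate for $\vx$ that is lost in the limit taken in \cite{jmm}.
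\end{remark}

\subsection{Every linear method can be unrolled}

The next construction stores a computation along a chain, in the manner of Feynman's clock \cite{feynman}. Let $\vy^{k+1}=\Phi_\omega(\vy^k)$ be any random linear iteration, and fix $d\ge2$ and $0<p\le1/2$. Keep copies $\vu_1,\dots,\vu_d$ of its state, all starting at $\vy^0$, and let $\vu_0=\vy^0$ be constant. At each step choose the odd or the even indices by a fair coin. Keep each chosen index independently with probability $2p$, and call the resulting set $J$. Then draw $\omega$ and set $\vu_j\leftarrow\Phi_\omega(\vu_{j-1})$ for all $j\in J$.

\begin{prop}\label{unroll}
This iteration is a limit point of SAP, and it writes to $pd$ copies per step on average. After $k$ steps, $\vu_d$ has the distribution of $\vy^{\min(d,X)}$, where $X$ is an independent binomial variable with parameters $k$ and $p$.
\end{prop}

\begin{proof}
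No two indices in $J$ are adjacent, so each step is idempotent. It is block lower triangular with diagonal blocks $\mathbf 0$ or $\mI$, and Theorem \ref{cascade} applies. For the last claim, trace the value of $\vu_d$ backward in time with a pointer that starts at $d$. While the pointer is positive, each step independently lowers it by one with probability $p$ and contributes a fresh map $\Phi_\omega$. The trace ends at a copy holding $\vy^0$.
\end{proof}

With $p=1/d$, a limit point reproduces $d$ steps of an arbitrary method, with high probability, in $O(d^2)$ steps of the same average cost. Applied to an accelerated method, this turns a cost proportional to $\kappa_F$ back into one proportional to $\kappa_F^2$. We now show that no other construction avoids this.

\section{Analysis of limit points}\label{analysis}

\subsection{The lower bound}

Some restriction on the access to $\mA$ is necessary, since one projection onto the whole system solves it. We allow the operations from which Kaczmarz-type methods are built.

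Let $\mathcal A(m,n,\kappa)$ be the set of $m\times n$ matrices of rank $n$ with $\norm{\mA}_F=1$, equal row norms, equal column norms, and $\kappa_F(\mA)\le\kappa$. On this set, sampling by squared norms is uniform sampling.

\begin{definition}\label{model}
A \emph{row--column method} stores finitely many vectors, called registers, in $\R^m$ and in $\R^n$. Those in $\R^m$ start at scalar multiples of $\vb$, and $\vb$ itself is available as a read-only register. Those in $\R^n$ start at $\mathbf 0$. The output $\vx^k$ is a fixed linear combination of the registers in $\R^n$.
\begin{itemize}
\item A \emph{row operation} draws $i$ uniformly and forms the scalars $\mA_{i:}\vx$ and $z_i$ for all registers $\vx\in\R^n$ and $\vz\in\R^m$. It may replace any register by a linear combination of registers of the same length, plus a linear combination of these scalars times $\mA_{i:}^\top$ (in $\R^n$) or $\mI_{:i}$ (in $\R^m$).
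\item A \emph{column operation} draws $j$ uniformly and does the same with the scalars $\mA_{:j}^\top\vz$ and $x_j$, and the directions $\mA_{:j}$ (in $\R^m$) and $\mI_{:j}$ (in $\R^n$).
\end{itemize}
Each iteration independently draws a type from a finite set. The type prescribes at most $r$ operations, where $r\geq1$, and these are performed with independent indices. The number of registers, the coefficients and the probabilities may depend on $m$, $n$, $\kappa$ and the target accuracy, but not otherwise on $\mA$ or $\vb$. We let $\tau$ be the larger of $1$ and the expected number of registers written to in one iteration.
\end{definition}

RK has $r=\tau=1$ and REK has $r=\tau=2$. Coordinate descent, extended Gauss--Seidel and momentum methods with constant coefficients are also row--column methods.

\begin{theorem}\label{main}
Let $m\ge n\ge2$, $\kappa^2\ge4n$, $K\ge1$, $0<\delta\le1/4$, and let $T$ be a positive integer. Suppose a row--column method is a limit point of SAP for each $\mA\in\mathcal A(m,n,\kappa)$. Suppose also that for all such $\mA$ and all $\vb\in\col(\mA)$,
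\begin{equation}\label{accuracy}
\norm{\E\vx^k-\vx^\star}\le
\begin{cases}K\norm{\vx^\star}&\text{for all }k\ge0,\\ \delta\norm{\vx^\star}&\text{for all }k\ge T.\end{cases}
\end{equation}
Then
\[
r^2\,\tau\,T\ \ge\ \frac{\kappa^2}{20000}\cdot\frac{\log^2(1/\delta)}{\log(K/\delta)} .
\]
\end{theorem}

The geometries $\mB_\epsilon$ may depend on $\mA$ in any way. By Jensen's inequality, the theorem also applies when \eqref{accuracy} is assumed for the root mean square error. If $r$ is bounded and $K$ is at most a fixed power of $1/\delta$, the theorem says that $\Omega(\kappa^2\log(1/\delta))$ vector updates are needed. For $\kappa^2\gg m$ this is far more than the accelerated method of \cite{lw} uses.

\subsection{Iterations with real spectrum}

Theorem \ref{main} follows from a statement that does not mention projections. For $0<\alpha<\beta$, put
\[
\lambda(\zeta)=\frac{\alpha+\beta}2-\frac{\beta-\alpha}4\left(\zeta+\zeta^{-1}\right),
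\]
which maps the unit circle onto $[\alpha,\beta]$.

\begin{theorem}\label{real}
Let $\mW(\lambda)$ be a real square matrix polynomial of any size and of degree at most $r$, where $r\geq1$. Let $\vh,\vy$ be real vectors and put
\[
f_k(\lambda)=\vh^\top(\mI-\mW(\lambda))^k\vy .
\]
Let $\tau,K\ge1$. Suppose that for every $\lambda\in[\alpha,\beta]$ the eigenvalues of $\mW(\lambda)$ are real and nonnegative, $\tr\mW(\lambda)\le\tau$, and $|f_k(\lambda)|\le K$ for all $k\ge0$.
\begin{enumerate}
\item[(a)] For $0<s\le2$ and an integer $N\ge1$, let
\[
g(\lambda)=\vh^\top\left(\mI+\mW(\lambda)/s\right)^{-N}\vy,\qquad \eta=\frac1r\sqrt{\frac s{2\tau}} .
\]
Then the rational function $g(\lambda(\zeta))$ has no poles in the annulus $e^{-\eta}\le|\zeta|\le1$, and its modulus there is at most $4^NK$.
\item[(b)] Let $\beta\ge4\alpha$, $0<\delta\le1/4$, and let $T$ be a positive integer. If $f_k(0)=1$ for all $k$, and $|f_k|\le\delta$ on $[\alpha,\beta]$ for all $k\ge T$, then
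\[
r^2\,\tau\,T\ge10^{-4}\,\frac\beta\alpha\,\frac{\log^2(1/\delta)}{\log(K/\delta)} .
\]
\end{enumerate}
\end{theorem}

The function $g$ is an average of the $f_k$. Indeed, for $\lambda\in[\alpha,\beta]$ and $\re z>0$,
\begin{equation}\label{series}
\vh^\top\left(\mI+\mW(\lambda)/z\right)^{-N}\vy=\sum_{k\ge0}\binom{k+N-1}{k}\frac{z^N}{(1+z)^{N+k}}\,f_k(\lambda).
\end{equation}
For large $|z|$ this is the binomial series, and both sides are holomorphic in $\re z>0$. For $z=s$ the weights form a probability distribution with mean $N/s$. For general $z$, summing absolute values gives
\begin{equation}\label{resolvent}
\left|\vh^\top\left(\mI+\mW(\lambda)/z\right)^{-N}\vy\right|\le K\left(\frac{|z|}{|1+z|-1}\right)^N\le K\left(\frac{|z|}{\re z}\right)^N .
\end{equation}

\begin{remark}
By Bernstein's approximation theorem \cite[Theorem 8.2]{trefethen}, part (a) implies that $g$ is within $2\cdot4^NKe^{-\eta d}/(e^\eta-1)$ of a polynomial of degree $d$ on $[\alpha,\beta]$. Take $s=N/k$. Up to logarithmic factors, an average of the iterates around time $k$ is then approximated by a polynomial of degree $r\sqrt{\tau k}$, although $f_k$ has formal degree $rk$. In this sense $k$ steps with real spectrum are worth only about $\sqrt k$ Krylov steps.
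\end{remark}

We have the bound \eqref{resolvent} only for real $\lambda$, and we need one for complex $\lambda$. The plan is to let $z$ and $\lambda$ move together along a disc whose boundary lies in the region where \eqref{resolvent} holds, and to apply the maximum principle. The obstacle is the poles of the resolvent inside the disc, whose number grows with the size of $\mW$. The following lemma bounds their total effect by the trace.

\begin{lemma}\label{zeros}
Let $\mV(\zeta)=\sum_{|l|\le r}\mV_l\zeta^l$ have complex $D\times D$ coefficients. Suppose that for $|\zeta|=1$ the eigenvalues of $\mV(\zeta)$ are real and positive, with sum at most $\tau$. For $s_0>0$ and $a>0$, let
\[
\mQ_a(\zeta)=\left[s_0(1+\zeta^r)^2+a(1-\zeta^{2r})\right]\mI+4\zeta^r\mV(\zeta).
\]
Then $\det\mQ_a$ has no zeros on the unit circle, and its zeros $\zeta_j$ in the unit disc satisfy
\[
\sum_j\re\frac{1+\zeta_j}{1-\zeta_j}\le\frac{r\tau}a .
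\]
\end{lemma}

\begin{proof}
Fix $s_0$, and let $a$ range over the complex half-plane $\re a>0$. For $\zeta=e^{i\phi}$,
\[
\frac{\mQ_a(\zeta)}{4\zeta^r}=\left(s_0\cos^2\frac{r\phi}2-\frac{ia}2\sin r\phi\right)\mI+\mV(\zeta).
\]
If this matrix is singular, the scalar in parentheses is a negative real number. Its imaginary part is $-\frac12(\re a)\sin r\phi$, so $\sin r\phi=0$. But then the scalar is nonnegative. Hence there are no zeros on the circle. By the argument principle, the number of zeros in the disc does not depend on $a$, and
\[
S(a)=\sum_j\frac{1+\zeta_j}{1-\zeta_j}
\]
is holomorphic in $\re a>0$.

We next locate the zeros as $a\to+\infty$. Fix $\xi$ with $\xi^{2r}=1$ and put $\zeta=\xi(1-t/a)$. Locally uniformly in $t$,
\[
\mQ_a(\zeta)\to\left[2rt+s_0(1+\xi^r)^2\right]\mI+4\xi^r\mV(\xi).
\]
Let $\mu$ run over the eigenvalues of $\mV(\xi)$. The determinant of the limit has $D$ zeros. They are $t=2\mu/r>0$ if $\xi^r=-1$, and $t=-2(s_0+\mu)/r<0$ if $\xi^r=1$. Since $\det\mQ_a$ has degree at most $2rD$, Hurwitz's theorem shows that these account for all its zeros when $a$ is large. The zeros in the disc are therefore exactly the $rD$ zeros near the points with $\xi^r=-1$. Near such a point,
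\[
\frac{1+\zeta}{1-\zeta}=\frac{1+\xi}{1-\xi}+\frac{2t}{a|1-\xi|^2}+O(a^{-2}).
\]
The identity $\sum_{\xi^r=-1}(\zeta-\xi)^{-1}=r\zeta^{r-1}/(\zeta^r+1)$ and its derivative at $\zeta=1$ give
\[
\sum_{\xi^r=-1}\frac{1+\xi}{1-\xi}=0,\qquad\sum_{\xi^r=-1}\frac1{|1-\xi|^2}=\frac{r^2}4 .
\]
Consequently
\[
M:=\lim_{a\to+\infty}aS(a)=\frac4r\sum_{\xi^r=-1}\frac{\tr\mV(\xi)}{|1-\xi|^2}\in(0,r\tau].
\]

Every term of $S(a)$ has positive real part, and the sum is not empty. So $u=\re(1/S)$ is a positive harmonic function on the right half-plane. By Harnack's inequality, $u(a)/a$ is nonincreasing along the positive real axis. Its limit is $1/M$. For $a>0$ we conclude that $\re S(a)\le|S(a)|\le1/u(a)\le M/a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{real}(a)]
We may assume that the eigenvalues are positive, at the price of weakening the trace bound to $1.1\tau$. To see this, replace $\mW$ by $\epsilon\mI+(1-\epsilon)\mW$ for small $\epsilon>0$, which multiplies $f_k$ by $(1-\epsilon)^k$. The conclusion passes to the limit $\epsilon\to0$ at all points where $s\mI+\mW$ is invertible. Since $g$ is rational, it then holds on the whole annulus.

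Fix a point $e^{i\phi}\zeta_*$ with $\zeta_*=e^{-\theta}$ and $0<\theta\le\eta$. Note that $r\theta\le1$. Put $\mV(\zeta)=\mW(\lambda(e^{i\phi}\zeta))$ and
\[
w(\zeta)=\frac{1-\zeta^r}{1+\zeta^r},\qquad w_*=w(\zeta_*)=\tanh\frac{r\theta}2,\qquad a=\frac s{\sinh r\theta},\qquad s_0=aw_* .
\]
Define
\[
z(\zeta)=\frac{s_0(1+\zeta^r)^2+a(1-\zeta^{2r})}{4\zeta^r}=a\,\frac{w_*+w(\zeta)}{1-w(\zeta)^2}.
\]
Then $z(\zeta_*)=a\sinh r\theta=s$, and $\mQ_a=4\zeta^r(z\mI+\mV)$ is the matrix in Lemma \ref{zeros}. Consider
\[
F(\zeta)=\vh^\top\left(\mI+\mV(\zeta)/z(\zeta)\right)^{-N}\vy=\vh^\top\left[4\zeta^rz(\zeta)\,\mQ_a(\zeta)^{-1}\right]^N\vy .
\]
Both $\zeta^rz(\zeta)$ and $\mQ_a(\zeta)$ are polynomials, so $(\det\mQ_a)^NF$ is a polynomial. Let
\[
\Theta(\zeta)=\prod_j\frac{\zeta-\zeta_j}{1-\overline{\zeta_j}\zeta}
\]
be the Blaschke product over the zeros of $\det\mQ_a$ in the disc. Then $\Theta^NF$ is holomorphic on the closed disc. So is
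\[
\left(1+\frac{w(\zeta)}{w_*}\right)^{-1}=\frac{w_*(1+\zeta^r)}{(1+w_*)-(1-w_*)\zeta^r}.
\]
On the unit circle, away from the points with $\zeta^r=-1$, the number $w$ is purely imaginary. There $\re z>0$ and $|z|/\re z=|1+w/w_*|$. By \eqref{resolvent} and continuity, the function $\Theta^NF\,(1+w/w_*)^{-N}$ has modulus at most $K$ on the circle. The maximum principle at $\zeta_*$ gives
\begin{equation}\label{maxprinciple}
\left|(\Theta^NF)(\zeta_*)\right|\le2^NK .
\end{equation}

It remains to bound $|\Theta(\zeta_*)|$ from below. Put
\[
v=\frac{1-\zeta_*}{1+\zeta_*}=\tanh\frac\theta2,\qquad\nu_j=\frac{1+\zeta_j}{1-\zeta_j},\qquad x_j=v\re\nu_j>0 .
\]
By Lemma \ref{zeros}, and since $\sinh x\le1.18x$ on $[0,1]$,
\[
X:=\sum_jx_j\le\frac\theta2\cdot\frac{1.1\,r\tau\sinh r\theta}s\le0.65\,\frac{r^2\theta^2\tau}s\le\frac13 .
\]
Each factor of $\Theta$ satisfies
\[
\left|\frac{\zeta_*-\zeta_j}{1-\overline{\zeta_j}\zeta_*}\right|=\frac{|1-v\nu_j|}{|1+v\overline{\nu_j}|}\ge\frac{1-x_j}{1+x_j}.
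\]
The function $\log\frac{1+x}{1-x}$ is convex on $[0,1)$ and vanishes at $0$, so it is superadditive. Hence $|\Theta(\zeta_*)|\ge(1-X)/(1+X)\ge1/2$. In particular $\mQ_a(\zeta_*)$ is invertible, and $F(\zeta_*)=g(\lambda(e^{i\phi}\zeta_*))$. Now \eqref{maxprinciple} gives the bound $4^NK$. On the unit circle itself, the bound follows from \eqref{resolvent}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{real}(b)]
We have $\lambda(e^{-\eta_0})=0$ for $\eta_0=2\operatorname{artanh}\sqrt{\alpha/\beta}$, and $\beta\ge4\alpha$ gives $\eta_0^2\le5\alpha/\beta$. Put $\ell=\log(1/\delta)$ and $N=\lceil\log(K/\delta)\rceil\le2\log(K/\delta)$. It suffices to prove
\begin{equation}\label{goal}
r^2\tau TN\ge\frac{\ell^2}{700\,\eta_0^2}.
\end{equation}

Suppose first that $T<N$. The polynomial $\zeta^{rT}f_T(\lambda(\zeta))$ is bounded by $\delta$ on the unit circle, hence at $e^{-\eta_0}$. Since $f_T(0)=1$, this gives $rT\eta_0\ge\ell$, and \eqref{goal} follows.

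Now suppose that $T\ge N$. Choose $s$ with
\[
\frac N{15T}\le s\le\frac N{2e^2T}
\]
such that $s\mI+\mW(0)$ is invertible, and let $g$ and $\eta$ be as in part (a). The rational function $z\mapsto\vh^\top(\mI+\mW(0)/z)^{-N}\vy$ equals $1$ for large $z$, by the binomial series and $f_k(0)=1$. Therefore $g(0)=1$. In \eqref{series} with $z=s$, the total weight of the terms with $k<T$ is at most
\[
s^N\binom{T+N-1}N\le\left(\frac{2esT}N\right)^N\le e^{-N}\le\frac\delta K .
\]
Hence $|g|\le2\delta$ on $[\alpha,\beta]$. We claim that
\[
\eta\log\frac1{2\delta}\le\eta_0\log\frac{4^NK}{2\delta}.
\]
This is obvious if $\eta\le\eta_0$. Otherwise it is Hadamard's three circles theorem for $g(\lambda(\zeta))$, which is at most $2\delta$ on $|\zeta|=1$, equals $1$ at $e^{-\eta_0}$, and is at most $4^NK$ on $|\zeta|=e^{-\eta}$.

The left side of the claim is at least $\eta\ell/2$, and the right side is at most $2.4\,\eta_0N$. So $\eta\le4.8\,\eta_0N/\ell$. On the other hand $\eta^2\ge N/(30r^2\tau T)$. Since $30\cdot4.8^2<700$, these two bounds give \eqref{goal}.
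\end{proof}

\subsection{Proof of Theorem \ref{main}}

Let $\alpha=\kappa^{-2}$ and $\beta=1/2$, so that $\beta/\alpha=\kappa^2/2\ge4$. Fix $\lambda\in[\alpha,\beta]$. We first find $\mA\in\mathcal A(m,n,\kappa)$ with a singular value $\sigma=\sqrt\lambda$. Take the squared singular values to be $\lambda$ and $n-1$ copies of $(1-\lambda)/(n-1)$. They sum to $1$ and are all at least $\kappa^{-2}$. Every real symmetric matrix is orthogonally similar to one with constant diagonal \cite{horn}. So the left and right singular vectors can be chosen to make the diagonals of $\mA\mA^\top$ and $\mA^\top\mA$ constant.

Let $\vu,\vv$ be unit vectors with $\mA\vv=\sigma\vu$ and $\mA^\top\vu=\sigma\vv$. Take $\vb=\vu$, so that $\vx^\star=\vv/\sigma$, and note that
\[
\mA\vx^\star=\vb,\qquad\mA^\top\vb=\lambda\vx^\star .
\]
Consider states in which every register in $\R^m$ is a multiple of $\vb$ and every register in $\R^n$ is a multiple of $\vx^\star$. Use these multiples as coordinates, including one coordinate for the read-only register $\vb$.

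In a row operation on such a state, every scalar formed is a coordinate times $b_i$, and
\[
\E\left[b_i\mI_{:i}\right]=\frac1m\vb,\qquad\E\left[b_i\mA_{i:}^\top\right]=\frac\lambda m\vx^\star .
\]
In a column operation, a register in $\R^n$ yields its coordinate times $x_j^\star$, and a register in $\R^m$ yields its coordinate times $\lambda x_j^\star$. Moreover
\[
\E\left[x_j^\star\mA_{:j}\right]=\frac1n\vb,\qquad\E\left[x_j^\star\mI_{:j}\right]=\frac1n\vx^\star .
\]
So the mean of each operation preserves this space of states. It acts on the coordinates by a matrix that is affine in $\lambda$, with coefficients that do not depend on $\mA$. Every entry that carries a register in $\R^m$ into a register in $\R^n$ is divisible by $\lambda$.

By independence, the mean of a whole iteration acts as $\mI-\mW(\lambda)$, where $\mW$ is a matrix polynomial of degree at most $r$. Let $\vy$ hold the initial coordinates. Let $\vh^\top$ be the functional that takes the coordinate of $\vb$, which is always $1$, and subtracts the coordinate of the output. Then
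\[
\vx^\star-\E\vx^k=f_k(\lambda)\vx^\star,\qquad f_k(\lambda)=\vh^\top(\mI-\mW(\lambda))^k\vy .
\]
At $\lambda=0$ the coordinates of the registers in $\R^n$ start at zero and stay there, so $f_k(0)=1$. The required bounds on $f_k$ are \eqref{accuracy}.

It remains to check the spectrum and the trace. By Theorem \ref{cascade} and Corollary \ref{convergence}, the mean iteration matrix has its eigenvalues in $[0,1]$, and so does its conditional mean given any type. Restricting to an invariant subspace preserves this property, and the read-only register only adds an eigenvalue $1$. Thus $\mW(\lambda)$ has its eigenvalues in $[0,1]$, and it is the average over types of matrices with the same property. The matrix for a given type has nonzero rows only for the registers that this type writes to. Its rank, and hence its trace, is at most the number of those registers. Averaging gives $\tr\mW(\lambda)\le\tau$. Theorem \ref{real}(b) now completes the proof. \qed

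\section{Methods that attain the bound}\label{examples}

Throughout this section $\mA\in\mathcal A(m,n,\kappa)$, $\vb\in\col(\mA)$ and $0<\delta\le1/4$. The eigenvalues $\lambda$ of $\mA^\top\mA$ then lie in $[\kappa^{-2},1]$. Accuracy is measured as in \eqref{accuracy}, that is, for the expected iterate.

\paragraph{REK.} We have $(1+k\lambda)(1-\lambda)^k\le\min(1,2e^{-k\lambda/2})$. So by \eqref{rekmean}, REK satisfies \eqref{accuracy} with $K=1$ and $T=\lceil2\kappa^2\log(2/\delta)\rceil$. This matches Theorem \ref{main} up to an absolute constant.

\paragraph{Many writes per iteration.} Consider the iteration
\[
\vx^{k+1}=\vy^k-m(\mA_{i:}\vy^k-b_i)\mA_{i:}^\top,\qquad\vy^{k+1}=\vx^{k+1}+\frac{\kappa-1}{\kappa+1}(\vx^{k+1}-\vx^k),
\]
started at zero. Its mean is Nesterov's method for $\frac12\norm{\mA\vx-\vb}^2$, so $\norm{\E\vx^k-\vx^\star}\le2\kappa e^{-k/(2\kappa)}\norm{\vx^\star}$ by \cite[\S2.2]{nesterov}. Unroll it by Proposition \ref{unroll} with $d=\lceil2\kappa\log(4\kappa/\delta)\rceil$ and any $p\in[1/d,1/2]$. After $k$ steps the relative error is at most
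\[
2\kappa\,\E e^{-\min(d,X)/(2\kappa)}\le2\kappa\left(e^{-d/(2\kappa)}+e^{-pk/(4\kappa)}\right).
\]
We obtain a limit point with $r=1$, $\tau=2pd$, $K=2\kappa$ and $T=\lceil2d/p\rceil$. Hence $\tau T=O(\kappa^2\log^2(\kappa/\delta))$ for every $\tau\in[2,d]$. Up to logarithms, a limit point can reach an iteration count of order $\kappa$, but only by writing to about $\kappa$ vectors per iteration.

\paragraph{Large overshoot.} The factor $\log(K/\delta)$ is also necessary. The following method extrapolates from delayed copies of RK. Polynomial extrapolation of iterates is a classical device; see \cite{sdb}.

\begin{prop}\label{overshoot}
Let $\ell=\log(1/\delta)$, and let $d$ be an integer with $2\ell\le d\le(\kappa\ell)^{2/3}$. There is a row--column method with $r=\tau=1$ that is a limit point of SAP and satisfies \eqref{accuracy} with
\[
K=20^d,\qquad T=\left\lceil16\kappa^2\ell^2/d\right\rceil .
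\]
\end{prop}

\begin{proof}
Put $p=d^2/(2\kappa^2\ell^2)$, so that $dp\le1/2$. Use registers $\vx_0,\dots,\vx_d\in\R^n$. With probability $1/2$, an iteration applies an RK step to $\vx_0$. With probability $p$ for each $j\in\{1,\dots,d\}$, it copies $\vx_{j-1}$ into $\vx_j$. Otherwise it does nothing. This is a cascade with $r=\tau=1$.

Fix an eigenvalue $\lambda$ and put $t=1-\lambda/2$ and $t_*=1-p/2$. Tracing backward in time, the expected relative error of $\vx_j$ along the corresponding eigenvector is
\[
e_j(k)=\E\,t^{\max(k-\Delta_j,0)},
\]
where $\Delta_j$ is a sum of $j$ independent geometric variables on $\{1,2,\dots\}$ with parameter $p$. For $\lambda\le p$ we have $\E t^{-\Delta_j}=\varphi^j$ with $\varphi=p/(p-\lambda/2)$. In particular $\E t_*^{k-\Delta_j}=2^jt_*^k$. It follows that
\begin{align*}
0\le t^k\varphi^j-e_j(k)&=\E\left[(t^{k-\Delta_j}-1)\mathbf 1_{\Delta_j>k}\right]\le2^jt_*^k&&\text{if }\lambda\le p,\\
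0\le e_j(k)&\le2^jt_*^k&&\text{if }\lambda\ge p .
\end{align*}
For $\kappa^{-2}\le\lambda\le p$ we have $\varphi\in[1+\gamma,2]$, where $\gamma=1/(2p\kappa^2)=\ell^2/d^2\le1/4$.

Let $R(x)=\sum_{j=0}^dc_jx^j$ be the Chebyshev polynomial of degree $d$ for the interval $[1+\gamma,2]$, normalized by $R(1)=1$. On that interval, $|R|\le2e^{-2d\sqrt\gamma}=2\delta^2\le\delta/2$. The roots of $R$ are positive, so $\sum_j|c_j|2^j=|R(-2)|$. The point $-2$ is at most ten half-lengths from the center of the interval, so $|R(-2)|\le20^d$.

Output $\sum_jc_j\vx_j$. Since $\sum_jc_j=1$, its expected relative error is $\sum_jc_je_j(k)$. In modulus this is always at most $20^d$. By the estimates above it is also at most $\delta/2+20^de^{-pk/2}$, which is at most $\delta$ once $k\ge8d/p=16\kappa^2\ell^2/d$.
\end{proof}

Here $\log(K/\delta)$ is comparable to $d$, so Theorem \ref{main} is sharp up to an absolute constant throughout this range. For fixed $\delta$ and the largest $d$, we get $T=O(\kappa^{4/3})$. Yet when $\kappa_F(\mA)=\kappa$, the mean iteration of this method has the eigenvalue $1-1/(2\kappa^2)$. A slow eigenvalue alone therefore does not force a slow method.

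\section{Conclusion and Future Work}\label{conclusion}

The limit points of SAP are the cascades of orthogonal projections. They include REK and its relatives, they share one convergence theorem, and they can imitate any stationary linear method with a quadratic slowdown. Theorem \ref{main} shows that this slowdown is inherent. Among row--column limit points without large transients, no choice of auxiliary variables or geometry improves on the $\kappa_F^2$ scaling of RK and REK.

Three questions remain. First, Theorem \ref{main} weakens as $K$ grows. We do not know whether $\kappa^{4/3}$ is the true limit when $K$ is unrestricted. Second, the last two constructions of Section \ref{examples} control only the expected iterate, and their variance may be large. It is possible that overshoot gives no gain at all in mean square. Third, Definition \ref{model} excludes greedy sampling and coefficients that vary with time or with individual entries of $\mA$. The last restriction excludes the methods SAP-REK$(\epsilon)$ of \cite{jmm} for $\epsilon>0$, although their limit is covered. Theorem \ref{real} needs only a mean iteration that is polynomial in the spectral parameter and has real spectrum, so it may be a useful starting point for wider models.

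\end{document}
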